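# Minimal Variance Aggregation at a Cost Independent of the Number of Models, for Conditionally Independent Symmetric Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labelled examples are needed to combine $n$ black-box models as well as their minimal variance aggregate? We show that the answer does not depend on $n$ when the errors are independent and symmetric given the input, with no atom at zero. The error distributions may change arbitrarily from one input to the next, and nothing is assumed about their tails or relative sizes. From $N$ labelled examples we build a predictor whose mean squared error, outside an event of probability $C/N$, is at most that of the best fixed combination with weights summing to one. Here $C$ is a large absolute constant. For bounded targets this gives an ordinary oracle inequality with remainder $O(1/N)$. When the log-variances are Hölder continuous, the pointwise minimal variance aggregate is matched at the nonparametric rate of a single function, again for every $n$. The order $1/N$ is optimal, and the pointwise rate is optimal up to a logarithm. Methods that compute linear weights from the labelled data and the input alone need $\Omega(\log n)$ labels. If symmetry is weakened to unbiasedness, every method needs $\Omega(n)$ labels.

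## 1 Introduction

Many solvers, surrogates and learned predictors may be available for one quantity, while reference values of that quantity are expensive. For this situation, Bourdais and Owhadi (2025) treat the model errors as unbiased noise whose covariance $A(x)$ depends on the input, and in their main method they take $A(x)$ to be diagonal. Their Minimal Empirical Variance Aggregation (MEVA) learns the variances and weights the models by their inverses. In their experiments it outperforms direct minimization of the empirical error (MEEA).

Their theorem concerns one fixed input, a fixed number $n$ of models, and a growing number $N$ of labels. This regime cannot explain the advantage. The excess loss of MEEA is a quadratic form in the error of its weights, so with finite fourth moments it is $O_P(1/N)$, like that of MEVA. The motivating regime is different: labels are scarce, no input is seen twice, and a model that was accurate on every labelled example may fail on the next. The authors note that they have no guarantee of beating even the individual models. We determine how many labels such a guarantee costs.

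**Related work.** In classical aggregation theory (Nemirovski, 2000; Tsybakov, 2003) the errors may be arbitrarily dependent. The optimal remainders then grow with $n$, from $(\log n)/N$ for matching the best model to $n/N$ for matching the best linear combination.

Weighting by estimated variances goes back at least to Neyman and Scott (1948), Graybill and Deal (1959) and Bates and Granger (1969). Guerre and Wang (2026) allow a growing number of estimators, under moment conditions and a restriction on this number. In these works a source has one variance, which can be estimated from repeated observations. Here each model may have a new variance at each input.

The closest results concern heteroskedastic, or entangled, mean estimation. With one scalar observation per source, the known-variance error can be out of reach by a polynomial factor (Chierichetti et al., 2014; Liang and Yuan, 2020; see also Devroye et al., 2023; Han et al., 2026). For spherical Gaussian observations in dimension two, Compton and Valiant (2024) reach the known-variance error of all sources but the best, up to logarithmic factors. Diakonikolas et al. (2025) allow arbitrary Gaussian covariances, a given fraction of which are bounded. Their error is optimal up to logarithmic factors and necessarily contains the one-dimensional obstruction. These works use no labels. Our Proposition 4 regards each model as one observation of the vector of targets. It shows that, with independent signs and labels for the other coordinates, the obstruction affects only a bounded expected number of coordinates.

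We borrow several ideas. Re-centering on fresh batches, with a trace bound that limits the number of difficult directions, appears in Diakonikolas et al. (2025). Our last step solves the likelihood equation of Neyman and Scott (1948). We also use the loss of Huber (1964), the leave-one-out argument of Haussler et al. (1994), and random thresholds as in Impagliazzo et al. (2022).

**Contributions.** Our upper bounds assume independent, fair error signs (Assumption A).

- **A guarantee free of the number of models.** Outside an event of probability $C/N$, we match the best fixed weights summing to one, with leading constant one (Theorem 1).
- **Pointwise aggregation.** On $[0,1]^D$, we match every softmax weighting with Hölder logits. If the log-variances are Hölder, we match the pointwise minimal variance aggregate at a faster rate. Neither rate depends on $n$ (Theorem 2).
- **Lower bounds.** The rate of Theorem 1 is optimal, and the faster rate of Theorem 2 is optimal up to a logarithm. Independence of $n$ is lost if the weights ignore the current predictions, or if symmetry is replaced by unbiasedness (Theorem 3).

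Section 2 sets up the problem. Section 3 states the upper bounds and describes the predictor, and Section 4 gives the lower bounds. All proofs are in the appendices.

## 2 The minimal variance aggregate

### 2.1 Modelling the error

Let $X$ be the input, $Y\in\mathbb R$ the target, $M\in\mathbb R^n$ the vector of predictions, and $Z=M-Y\mathbf 1$ the vector of errors.

**Assumption A.** Almost surely no $Z_i$ is zero. Conditionally on $(X,Y,|Z_1|,\dots,|Z_n|)$, the signs of $Z_1,\dots,Z_n$ are independent and fair.

The assumption holds when the errors are independent and symmetric, with no atom at zero, given $(X,Y)$ and possibly some hidden variables. The main example is the *diagonal Gaussian model*: given $(X,Y)$, we have $Z\sim\mathcal N(0,A(X))$, where $A$ is any measurable function with positive definite diagonal values. The magnitudes $|Z_i|$ may be arbitrarily dependent. For instance, large groups of models may fail on the same inputs.

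For weights with $\mathbf 1^T\alpha(x)=1$, Assumption A gives
$$\mathcal L(\alpha):=\mathbb E\big(Y-\alpha(X)^TM\big)^2=\sum_i\mathbb E\big[\alpha_i(X)^2Z_i^2\big].$$
Let $\mathcal L^*$ be the infimum of $\mathcal L(\alpha)$ over constant weights summing to one. It equals $(\sum_i1/\mathbb EZ_i^2)^{-1}$, and is at most the loss of the best model and of the plain average.

Write $\sigma_i^2(x)=\mathbb E[Z_i^2\mid X=x]$. When these variances are finite, the pointwise minimal variance aggregate has weights $v(x)/\sigma_i^2(x)$ and loss $\mathbb Ev(X)$, where
$$v(x)=\Big(\sum_i\sigma_i^{-2}(x)\Big)^{-1}.$$

**Remark.** Gaussian errors with covariance $P^T\operatorname{Diag}(e^{\lambda(x)})P$, for a known orthogonal matrix $P$, are also covered. It suffices to aggregate the models $(PM)_i/(P\mathbf 1)_i$ for which $(P\mathbf 1)_i\ne0$.

### 2.2 Data-driven aggregation

A *rule* receives $N\ge1$ independent copies of $(X,Y,M)$ and the pair $(X,M)$ of a new copy. It returns a prediction $\hat Y$ and may use internal randomness. Probabilities and expectations refer to all these variables. The *trimmed loss* of the rule is
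$$\mathcal L_\varepsilon(\hat Y)=\inf\Big\{\mathbb E\big[(\hat Y-Y)^2\mathbf 1_E\big]:\ \mathbb P(E)\ge1-\varepsilon\Big\},$$
where the event $E$ may use additional randomness. Theorem 3(a) shows that some trimming is unavoidable in any bound proportional to $\mathcal L^*$.

The trimmed loss is the integral over $[0,1-\varepsilon]$ of the quantile function of $(\hat Y-Y)^2$, and is zero if $\varepsilon\ge1$. Since that function is nondecreasing,
$$\mathcal L_{\varepsilon+\eta}(\hat Y)\le e^{-\eta}\mathcal L_\varepsilon(\hat Y)\qquad(\eta\ge0).\tag{1}$$
If $|Y|\le B$ and $\hat Y_B$ is $\hat Y$ clipped to $[-B,B]$, then
$$\mathbb E(\hat Y_B-Y)^2\le\mathcal L_\varepsilon(\hat Y)+4B^2\varepsilon.\tag{2}$$

**Pathological example: a flawless record.** Let $X$ be uniform on $\{1,\dots,2N\}$, with diagonal Gaussian errors. Model $0$ has variance $\eta^2$ everywhere. For $1\le i\le2N$, model $i$ has variance $\eta^2$, except at $x=i$, where its variance is $1$. With probability at least $1/2$ the new input has not been seen. The model that is about to fail then looks as reliable as model $0$, and its inverse empirical variance weight does not vanish as $\eta\to0$. The error of the aggregate does not vanish either, although $\mathcal L^*\le\eta^2$.

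Here the failure is visible in the new predictions, since one model disagrees with the rest. In general, the only accurate model may be surrounded by many poor ones, and misleading models may occur at arbitrarily many scales. A rule that risks a mistake at each scale will not give a bound free of $n$.

## 3 Aggregation through localization

### 3.1 A theorem for any number of models

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n$ and $N$, the rule of Section 3.3 satisfies*
$$\mathcal L_{C/(N+1)}(\hat Y)\le\mathcal L^*$$
*under every distribution satisfying Assumption A. If also $|Y|\le B$, then*
$$\mathbb E(\hat Y_B-Y)^2\le\mathcal L^*+\frac{4CB^2}{N+1}.$$

Thus $C/\varepsilon$ labels suffice at trimming level $\varepsilon$, however many models there are. The predictions need not be bounded, and some models may have infinite variance.

### 3.2 Pointwise aggregation

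For $0<\beta\le1$ and $H>0$, call a function $f$ on $[0,1]^D$ $(\beta,H)$-Hölder if $|f(x)-f(x')|\le H\|x-x'\|_\infty^\beta$ for all $x,x'$.

**Theorem 2.** *There are two rules and a constant $C'$, depending only on $(\beta,H,D)$, such that the following holds for all $n$, all $N$, and every distribution with $X\in[0,1]^D$ that satisfies Assumption A.*

*(a) With $\varepsilon=C'N^{-\beta/(\beta+D)}$, the first rule satisfies $\mathcal L_\varepsilon(\hat Y)\le\mathcal L(\alpha)$ for every $\alpha=\operatorname{Softmax}(-\lambda)$ whose logits $\lambda_1,\dots,\lambda_n$ are $(\beta,H)$-Hölder.*

*(b) Suppose that every $\log\sigma_i^2$ is $(\beta,H)$-Hölder. With $\varepsilon=C'N^{-2\beta/(2\beta+D)}$, the second rule satisfies $\mathcal L_\varepsilon(\hat Y)\le\mathbb Ev(X)$.*

Part (a) assumes no regularity of the true variances. In part (b) the benchmark involves $n$ unknown functions, yet the rate is the usual one for estimating a single function. For bounded targets, (2) turns both statements into bounds on the mean squared error.

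### 3.3 Computing the aggregation

Put $d=N+1$, and insert the new example at a uniformly random position $j_0$ among the labelled ones. This gives a matrix $(M_{ij})$ with one row $M_i\in\mathbb R^d$ per model and one column per example. The target vector $y\in\mathbb R^d$ is known except for $y_{j_0}$.

The rule first locates the whole vector $y$ in a shrinking box with center $\theta\in\mathbb R^d$ and radii $r\in(0,\infty]^d$. Each column has its own radius, so a difficult column can wait while the others discount the misleading models. Updates are computed without labels, and the labels only accept or reject them.

Write $\|z\|_r^2=\sum_jz_j^2/r_j^2$, with $z_j/\infty=0$, and give model $i$ the weight
$$w_i=\frac1{1+\|M_i-\theta\|_r^2}.$$
The constants are
$$m=10^6,\qquad\delta=10^{-6},\qquad\gamma=1.005,\qquad p_s=10^{-4}\gamma^{-s/2},\qquad k_s=p_s\gamma^{s-1}.$$
If $d\le m$, the rule returns $0$. Otherwise it starts from $\theta=0$ and $r=(\infty,\dots,\infty)$, with all models unused, and performs rounds $s=\lceil\log_\gamma n\rceil,\dots,1$.

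Every round begins by drawing three batches $G_1,G_2,G_3$ in succession. Each batch takes each still unused model independently with probability $p_s$, and its models become used. The weights $w_i$ stay fixed during the round. If $\sum_{i\in G_1}w_i<k_s/2$, the round ends. Otherwise it continues as follows.

1. **Freeze.** Rank the columns by $\hat S_j=\sum_{i\in G_1}w_i^2(M_{ij}-\theta_j)^2/r_j^2$, breaking ties by index. Freeze the $m$ largest, and let $J$ be the set of the others. For $\mu>0$, put $r_j(\mu)=\min(r_j,\mu)$ on $J$ and $r_j(\mu)=r_j$ elsewhere.

2. **Shrink.** Summing over ordered pairs, let
$$\Delta(\mu)=\sum_{i\ne i'\in G_2}w_iw_{i'}\,\mathbf 1\Big\{\min(w_i,w_{i'})\,\|M_i-M_{i'}\|_{r(\mu)}^2>20\Big\}.$$
Let $\hat\mu$ be the largest $\mu\in2^{\mathbb Z}$ with $\Delta(\mu)\ge\frac1{20}(\sum_{G_2}w_i)^2$, and put $r'=r(\hat\mu)$. If there is no largest such $\mu$, the round ends.

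3. **Re-center.** Let $\psi(x)=x^2/2$ for $0\le x\le12$ and $\psi(x)=12x-72$ for $x>12$. Keep $\theta'_j=\theta_j$ outside $J$, and let $(\theta'_j)_{j\in J}$ be the least-norm minimizer of
$$\sum_{i\in G_3}\psi\bigg(\Big(w_i\sum_{j\in J}(M_{ij}-\theta'_j)^2/r_j'^2\Big)^{1/2}\bigg).$$

4. **Check.** Draw $\xi$ uniformly from $[\delta^2/2,\delta^2]$. Replace $(\theta,r)$ by the proposal $(\theta',r')$ if
$$\sum_{j\in J\setminus\{j_0\}}(\theta'_j-y_j)^2/r_j'^2\le\xi.\tag{3}$$

After the last round, the rule returns the zero of $T_{j_0}$ nearest to $\theta_{j_0}$ (the smaller one in case of a tie), where
$$T_j(t)=\sum_{i=1}^n\frac{M_{ij}-t}{(M_{ij}-t)^2+\sum_{l\ne j}(M_{il}-y_l)^2}.\tag{4}$$
This continuous rational function changes sign, so its set of zeros is finite and nonempty. A zero is an inverse-variance aggregate in which the empirical variance of each model includes its disagreement with the aggregate itself.

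## 4 Limits of aggregation

A *weight rule* returns $\hat\alpha^TM$, where $\hat\alpha\in\mathbb R^n$ depends only on the labelled data, the new input $X$ and internal randomness.

**Theorem 3.**

*(a) Let $n=2$ and $\varepsilon=1/(8(N+1))$. For every rule, the ratio $\mathcal L_\varepsilon(\hat Y)/\mathcal L^*$ is unbounded over diagonal Gaussian models.*

*(b) Let $n\ge2^{N+1}$. For every weight rule, the ratio $\mathcal L_{1/10}(\hat Y)/\mathcal L^*$ is unbounded over diagonal Gaussian models.*

*(c) Let $n\ge\max(N,24)$. For every rule there is a distribution whose errors have finite variance and, given $(X,Y)$, are independent with mean zero, and for which*
$$\mathcal L_{1/4}(\hat Y)\ge\frac1{800}\sqrt{\frac nN}\;\mathcal L^*.$$

*(d) Let $n=2$ and let $X$ be uniform on $[0,1]^D$. There are $c>0$ and $N_0$, depending only on $(\beta,H,D)$, such that the following holds for $N\ge N_0$ and $\varepsilon=cN^{-2\beta/(2\beta+D)}/\log N$. Every rule has $\mathcal L_\varepsilon(\hat Y)>\mathbb Ev(X)$ in some diagonal Gaussian model with $(\beta,H)$-Hölder log-variances.*

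Parts (a) and (d) show that the trimming levels of Theorems 1 and 2(b) are already needed for two Gaussian models, up to a constant and a logarithm respectively. The construction for (a) has a bounded target, so the order of the remainder $B^2/N$ is optimal as well.

Part (b) applies to MEVA and MEEA with any learning algorithm that takes $x$ as its argument. It does not apply when the weights also take $M$ as an argument, as they do in the experiments of Bourdais and Owhadi. It shows that this design choice is necessary for a guarantee free of $n$.

## 5 Discussion

With independent symmetric errors, the number of labels needed to match the minimal variance aggregate does not grow with the number of models. This holds even though a few labels cannot tell which individual models are reliable. The disagreements among the models supply the missing information. Unbiasedness and a diagonal covariance do not suffice: under those assumptions alone, order $n$ labels are necessary.

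The constant $C$ given by our proof is far too large for practical use, and we report no experiments. Assumption A also excludes a bias shared by the models, as well as noise in the labels. It remains open to find a simple rule with a small constant, and to determine how much dependence between the signs can be tolerated.

## Appendix A. Proof of Theorem 1

In this appendix, $C$ denotes an absolute constant that may change from line to line.

### A.1 Reduction to fixed magnitudes

Fix $y\in\mathbb R^d$ and numbers $a_{ij}>0$. Let $M_{ij}=y_j+Z_{ij}$, where $Z_{ij}=\pm a_{ij}$ with independent fair signs. In this appendix $Z_i$ and $a_i$ denote rows. Put
$$R_i^2=\sum_ja_{ij}^2,\qquad\tau^2=\Big(\sum_iR_i^{-2}\Big)^{-1}=\min_{\mathbf 1^T\alpha=1}\sum_i\alpha_i^2R_i^2.$$
Let $\hat y_j$ be the output of the rule when $j_0=j$. These $d$ runs are coupled by using the same batches and thresholds.

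**Proposition 4.** *There is a random set $\mathcal B$ of columns such that*
$$\mathbb E|\mathcal B|\le C\qquad\text{and}\qquad\mathbb E\sum_{j\notin\mathcal B}(\hat y_j-y_j)^2\le\tau^2.$$

To deduce Theorem 1, note that the $d$ columns are i.i.d. and independent of $j_0$. Condition on all inputs, targets and error magnitudes. By Assumption A, Proposition 4 applies. The event $E=\{j_0\notin\mathcal B\}$ then has probability at least $1-C/d$. For every constant $\alpha$ summing to one,
$$\mathbb E\big[(\hat Y-Y)^2\mathbf 1_E\big]\le\frac{\mathbb E\tau^2}d\le\frac1d\sum_i\alpha_i^2\,\mathbb ER_i^2=\mathcal L(\alpha).$$
This is the first claim of the theorem, and the second follows from (2).

If $d\le m$, Proposition 4 holds with $\mathcal B$ containing all columns. We assume $d>m$ from now on.

### A.2 The reference run

The *reference run* uses the same batches and thresholds as the other runs, but sums over all of $J$ in the check (3). Its state always satisfies
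$$|\theta_j-y_j|\le\delta r_j\ \text{ for all }j,\qquad\|\theta-y\|_r^2\le(m+1)\delta^2,\tag{5}$$
$$\#\{j:\ r_j>\textstyle\min_lr_l\}\le m.\tag{6}$$
Both hold initially. After an accepted update, the columns in $J$ contribute at most $\delta^2$ to $\|\theta-y\|_r^2$ in total, and the $m$ frozen columns are unchanged. This gives (5). If $\hat\mu\ge\min_lr_l$, the minimum is unchanged and the set in (6) cannot grow. Otherwise all columns in $J$ receive the new minimum $\hat\mu$. This gives (6).

Define weights that do not depend on the signs, and their total over a set $U$ of models:
$$W_i(r)=\frac1{1+\|a_i\|_r^2},\qquad\Phi_U(r)=\sum_{i\in U}W_i(r).$$
The function $z\mapsto(1+\|z\|_r^2)^{1/2}$ is at least $1$, and is $1$-Lipschitz for $\|\cdot\|_r$. Since (5) gives $\|\theta-y\|_r<0.002$, we have
$$W_i(r)/1.01\le w_i\le1.01\,W_i(r).\tag{7}$$

### A.3 One round

Condition on the reference run before round $s$, and let $U$ be the set of unused models. The signs of these models have not been examined, so they are still independent and fair. Write $p=p_s$, $W_i=W_i(r)$, $\Phi=\Phi_U(r)$ and $k=p\Phi$.

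**Lemma 5.** *Suppose $k>0$. With probability at least $1-C/k$, we have $\sum_{G_1}w_i\ge k/2$, and steps 1 to 3, if performed, yield a proposal with*
$$\sum_{j\in J}(\theta'_j-y_j)^2/r_j'^2\le\delta^2/4\qquad\text{and}\qquad\Phi_U(r')\le\Phi/\gamma.$$

*Proof.* We may assume $k\ge100$. We discard a bounded number of events, each of probability at most $C/k$.

Let $\pi$ be the probability measure on $U$ with masses $W_i/\Phi$. Suppose that a set $F$ of still unused models is determined before a batch $G$ is drawn. Then $\sum_{G\cap F}W_i$ has mean $k\pi(F)$ and variance at most $k$. Except with probability $10^4/k$,
$$\Big|\sum_{i\in G\cap F}W_i-k\pi(F)\Big|\le k/100.\tag{8}$$
Applying this to $G_1$ and then to $G_2$ gives
$$0.98k\le\sum_{i\in G_b}W_i\le1.01k\quad(b=1,2),\qquad\pi(G_1\cup G_2)\le0.001.\tag{9}$$
With (7), this proves the first claim.

**Step 1: the columns in $J$ have small shares.** Define the share of column $j$ by
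$$\rho_j=\frac1\Phi\sum_{i\in U}W_i^2a_{ij}^2/r_j^2.$$
The sum $S_j=\sum_{G_1}W_i^2a_{ij}^2/r_j^2$ has mean $k\rho_j$. Since $\sum_jW_i^2a_{ij}^2/r_j^2=W_i(1-W_i)$, we have
$$\sum_j\operatorname{Var}S_j\le p\sum_{i\in U}W_i^2\le k.$$
Hence, except with probability $m^2/k$, we have $|S_j-k\rho_j|\le k/m$ for all $j$ at once.

Similarly $\sum_j\hat S_j\le\sum_{G_1}w_i$, so $\hat S_j\le\frac1m\sum_{G_1}w_i$ for $j\in J$. By (5), $a_{ij}^2/r_j^2\le2(M_{ij}-\theta_j)^2/r_j^2+2\delta^2$. Using (7), (9) and $\delta^2\le1/m$, we get for $j\in J$
$$S_j\le2(1.01)^2\Big(\hat S_j+\delta^2\sum_{G_1}w_i\Big)\le5k/m.$$
Therefore
$$\rho_j\le6/m\qquad(j\in J).\tag{10}$$

**Step 2: the radii shrink by a suitable amount.** Condition on $G_1$ and its signs, which fixes $J$. Put
$$q_i(\mu)=W_i/W_i(r(\mu))=W_i\big(1+\|a_i\|_{r(\mu)}^2\big).$$
This function is nonincreasing and satisfies $q_i(\mu)\le4q_i(2\mu)$. It tends to $1$ as $\mu\to\infty$ and to $\infty$ as $\mu\to0$. Let $\mu_+$ be the smallest $\mu\in2^{\mathbb Z}$ with $\pi\{q_i(\mu)>4\}\le0.01$. Let $\mu_-$ be the largest $\mu\in2^{\mathbb Z}$ with $\pi\{q_i(\mu)\ge25\}\ge1/2$.

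First consider $\mu_+$. A pair with $q_i,q_{i'}\le4$ does not contribute to $\Delta(\mu_+)$, because
$$\min(w_i,w_{i'})\|M_i-M_{i'}\|_{r(\mu_+)}^2\le1.01\,(2q_i+2q_{i'})<20.$$
By (8), the models of $G_2$ with $q_i(\mu_+)>4$ have total $W$-weight at most $0.02k$. Thus
$$\frac{\Delta(\mu_+)}{(\sum_{G_2}w_i)^2}\le2(1.01)^2\,\frac{0.02}{0.98}<\frac1{20}.$$

Next consider $\mu_-$. The set $F=\{i\in U\setminus G_1:\ q_i(\mu_-)\ge25\}$ has $\pi(F)\ge0.49$. Suppose that $i,i'\in F$ and $\langle Z_i,Z_{i'}\rangle_{r(\mu_-)}\le0$. Then the squared distance between $M_i$ and $M_{i'}$ is at least $\|a_i\|_{r(\mu_-)}^2+\|a_{i'}\|_{r(\mu_-)}^2$. Its product with $\min(w_i,w_{i'})$ is at least $24/1.01>20$. Hence $\Delta(\mu_-)\ge\Delta'/1.01^2$, where
$$\Delta'=\sum_{i\ne i'\in G_2\cap F}W_iW_{i'}\,\mathbf 1\big\{\langle Z_i,Z_{i'}\rangle_{r(\mu_-)}\le0\big\}.$$
By symmetry of the signs,
$$\mathbb E\Delta'\ge\tfrac12\big((0.49k)^2-k\big)\ge0.11k^2.$$
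Terms indexed by disjoint pairs are independent. Bounding each remaining covariance by the expectation of the product gives $\operatorname{Var}\Delta'\le4k^3+2k^2$. So $\Delta'\ge0.1k^2$ except with probability $C/k$. By (7) and (9), this implies $\Delta(\mu_-)>\frac1{20}(\sum_{G_2}w_i)^2$.

Since $\Delta$ is nonincreasing, $\hat\mu$ exists and $\mu_-\le\hat\mu<\mu_+$. The upper bound gives $\pi\{q_i(\hat\mu)>4\}>0.01$, so
$$\Phi_U(r')=\sum_{i\in U}W_i/q_i(\hat\mu)\le(1-0.0075)\Phi\le\Phi/\gamma.$$
The lower bound gives $\pi\{q_i(2\hat\mu)<25\}>1/2$, so
$$\pi\{q_i(\hat\mu)<100\}>1/2.\tag{11}$$

**Step 3: the new center is accurate.** Condition also on $G_2$ and its signs, which fixes $r'$. Put
$$u_i=(Z_{ij}/r'_j)_{j\in J},\qquad u=\big((\theta'_j-y_j)/r'_j\big)_{j\in J}.$$
The Euclidean norm $|u_i|$ is positive and does not depend on the signs. In these coordinates the objective is the convex function $\sum_{G_3}\psi(\sqrt{w_i}\,|u_i-u|)$.

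If $q_i(\hat\mu)<100$ and $|u|\le1$, then $\sqrt{w_i}\,|u_i-u|\le\sqrt{101}+1<12$, so the term of model $i$ is quadratic on the unit ball. By (7), (8), (9) and (11), such models have total $w$-weight at least $0.4k$ in $G_3$. The objective is therefore $0.4k$-strongly convex on the unit ball. Its gradient at $0$ is $-f$, where
$$f=\sum_{i\in G_3}g_i(w_i)\,u_i,\qquad g_i(w)=\min\big(w,\ 12\sqrt w/|u_i|\big).$$
The contributions of different models are independent, so
$$\mathbb E|f-\mathbb Ef|^2\le p\sum_{i\in U}144\cdot1.01\,W_i\le146k.$$
Hence $|f-\mathbb Ef|\le\delta k/10$ except with probability $C/k$.

The mean of $f$ need not vanish, because $w_i$ is centered at $\theta$ and so depends on the signs. Fix all signs of row $i$ except that of $Z_{ij}$, and let $w'\le w$ be the two possible values of $w_i$. By (5),
$$\frac1{w'}-\frac1w=\frac{4a_{ij}|\theta_j-y_j|}{r_j^2}\le\frac{4\delta a_{ij}}{r_j}.$$
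The function $g_i$ is nondecreasing and $g_i(w)/w$ is nonincreasing. With (7), this gives
$$0\le g_i(w)-g_i(w')\le g_i(w)\,w'\Big(\frac1{w'}-\frac1w\Big)\le\frac{50\,\delta\,W_i^{3/2}a_{ij}}{|u_i|\,r_j}.$$
Average over the sign of $Z_{ij}$ and apply the Cauchy–Schwarz inequality:
$$|\mathbb Ef_j|\le25\,\delta p\sum_{i\in U}W_i^{3/2}\,\frac{a_{ij}}{r_j}\,\frac{|u_{ij}|}{|u_i|}\le25\,\delta p\,(\rho_j\Phi)^{1/2}\Big(\sum_{i\in U}W_i\frac{u_{ij}^2}{|u_i|^2}\Big)^{1/2}.$$
Squaring, summing over $j\in J$ and using (10), we obtain
$$|\mathbb Ef|\le25\,\delta k\sqrt{6/m}\le\delta k/10.$$

Thus $|f|\le\delta k/5$. Along any ray from the origin, the derivative of the objective at distance $x\le1$ is at least $0.4kx-\delta k/5$. This is positive for $x>\delta/2$. By convexity, every minimizer has $|u|\le\delta/2$. ∎

### A.4 All rounds

Let $(\theta,r)$ now be the final state of the reference run, and put $r_*=\min_jr_j$. Define
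$$\varphi(t)=\sum_{i=1}^n\frac{t^2}{R_i^2+t^2},\qquad\varphi(\infty)=n.$$
This is a soft count of the models within Euclidean distance $t$ of $y$. Call column $j$ *pivotal* if, in some round of the reference run, omitting $j$ from the check would change the outcome of that check. If $j$ is not pivotal, then by induction on the rounds, the run with $j_0=j$ coincides with the reference run.

**Lemma 6.** *The expected number of pivotal columns is at most $C$. Moreover, $\mathbb P(\varphi(r_*)>x)\le Cx^{-4}$ for all $x>0$.*

*Proof.* For a proposal, put $e_j=(\theta'_j-y_j)^2/r_j'^2$ and $e=\sum_{j\in J}e_j$. A column $j\in J$ is pivotal in this round exactly when $e-e_j\le\xi<e$. There are three cases.

- If $e\le\delta^2/2$, no column is pivotal.
- If $\delta^2/2<e\le2\delta^2$, the expected number of pivotal columns is at most $\sum_j2e_j/\delta^2\le4$.
- If $e>2\delta^2$, a pivotal column has $e_j\ge e-\delta^2>e/2$, so there is at most one.

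Given the past, round $s$ makes a proposal with $e>\delta^2/2$ with probability at most $C/k_s$. If $k\ge k_s/4$, this follows from Lemma 5. If $k<k_s/4$, any proposal requires $\sum_{G_1}W_i\ge0.49k_s$, and Chebyshev's inequality applies. Since $\sum_{s\ge1}1/k_s\le C$, the first claim follows.

Let $\Phi_s$ be the value of $\Phi_U(r)$ before round $s$, and let $\Phi_0$ be its final value. Both $U$ and $r$ only decrease, so $\Phi_{s-1}\le\Phi_s$. Call round $s$ *late* if $\Phi_s>\gamma^{s-1}$ and $\Phi_{s-1}>\Phi_s/\gamma$. The first inequality means that $k>k_s$. On the event of Lemma 5, a proposal is then made and accepted, and the round is not late. So round $s$ is late with conditional probability at most $C/k_s$.

Let $\Gamma$ be the number of late rounds. In the first round, $\Phi_s=n\le\gamma^s$. The quantity $\max(1,\Phi_s/\gamma^s)$ grows by a factor of at most $\gamma$ in a late round, and does not grow in any other. Hence $\Phi_0\le\gamma^\Gamma$, and successive conditioning gives
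$$\mathbb E\Phi_0^4\le\prod_{s\ge1}\big(1+C(\gamma^4-1)/k_s\big)\le C.$$

The final set $U$ contains each model independently, with probability at least $1-3\sum_sp_s\ge1/2$. For $0<x<n$, choose $t$ with $\varphi(t)=x$. If $\varphi(r_*)>x$, then every $r_j$ exceeds $t$, so $\Phi_U(t\mathbf 1)\le\Phi_0$. The variable $\Phi_U(t\mathbf 1)$ is a sum of independent terms in $[0,1]$, with mean at least $x/2$. Chernoff's bound and Markov's inequality give
$$\mathbb P(\varphi(r_*)>x)\le\mathbb P\big(\Phi_U(t\mathbf 1)\le x/4\big)+\mathbb P(\Phi_0>x/4)\le e^{-x/16}+Cx^{-4}.$$
For $x\ge n$ the probability is zero. ∎

### A.5 The zeros of the estimating equation

From now on we measure lengths in units of $\tau$. Then $\sum_iR_i^{-2}=1$ and every $R_i\ge1$, so $\varphi(1/4)\ge1/17$ and $\varphi(1)\le1$. For $\Lambda\in[1,\infty]$, let $\mathcal D(\Lambda)$ be the set of columns $j$ such that $t\,T_j(y_j+t)\ge0$ for some real $t$ with $1/4\le|t|\le\Lambda$.

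**Lemma 7.** *For every fixed $\Lambda\in[1,\infty]$, we have $\mathbb E|\mathcal D(\Lambda)|^2\le C\varphi(\Lambda)^2$.*

*Proof.* Put
$$\varphi_i(t)=\frac{t^2}{R_i^2+t^2},\qquad x_{ij}(t)=\frac{2Z_{ij}t}{R_i^2+t^2},\qquad L_j=\sum_ix_{ij},\qquad Q_j=\sum_ix_{ij}^2.$$
The function $L_j$ is odd. The function $Q_j$ is even and deterministic.

Suppose that $|L_j|\le0.01$ and $Q_j\le0.01$ at all finite $t\in[0,\Lambda]$. Then $|x_{ij}|\le0.1$ there. For $1/4\le|t|\le\Lambda$, formula (4) gives
$$-t\,T_j(y_j+t)=\sum_i\frac{\varphi_i-x_{ij}/2}{1-x_{ij}}\ge\frac{\varphi(|t|)}{1.1}-\frac{L_j}2-Q_j\ge\frac1{18.7}-0.015>0.$$
So $j\notin\mathcal D(\Lambda)$.

We have $x_{ij}(0)=0$ and $|t\,x_{ij}'(t)|\le|x_{ij}(t)|$. Integrating the derivatives of $Q_j$ and $L_j^2$ gives
$$\sup_{[0,\Lambda]}Q_j\le2\int_0^\Lambda Q_j\,\frac{dt}t,$$
$$\mathbb E\sup_{[0,\Lambda]}L_j^2\le\int_0^\Lambda\mathbb E\big[L_j^2+(tL_j')^2\big]\frac{dt}t\le2\int_0^\Lambda Q_j\,\frac{dt}t.$$
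Summing over the columns,
$$\sum_jQ_j(t)=4\sum_i\varphi_i(t)\big(1-\varphi_i(t)\big)=2t\,\varphi'(t).$$
Markov's inequality now yields $\mathbb E|\mathcal D(\Lambda)|\le C\varphi(\Lambda)$.

The function $T_j$ depends only on the signs in column $j$, so the events $\{j\in\mathcal D(\Lambda)\}$ are independent. The variance of their number is therefore at most its mean. Since $\varphi(\Lambda)\ge1/17$, the lemma follows. ∎

Put $\nu_j=\sum_ia_{ij}^2/R_i^4$, so that $\sum_j\nu_j=1$, and define
$$b_j=\sum_i\frac{Z_{ij}}{R_i^2},\qquad c_j=\sum_i\frac{4Z_{ij}^3-3Z_{ij}R_i^2}{R_i^6}.$$
Both are linear combinations of independent fair signs, with $\mathbb Eb_j^2=\nu_j$ and $\mathbb Ec_j^2\le9\nu_j$.

**Lemma 8.** *If $\nu_j\le1/16$ and $|c_j|\le1$, then every zero $y_j+t$ of $T_j$ with $|t|\le1/4$ satisfies*
$$t^2\le\Xi_j:=b_j^2\big(1+12\nu_j+12|b_jc_j|+48b_j^2\big).$$
*Moreover, $\mathbb E\,\Xi_j\le\nu_j+264\nu_j^2$.*

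*Proof.* Let $\zeta_i$ be the complex number with real part $Z_{ij}$, modulus $R_i$ and positive imaginary part. Then $T_j(y_j+t)=\operatorname{Re}\sum_i(\zeta_i-t)^{-1}$, and
$$\frac1{\zeta_i-t}=\frac1{\zeta_i}+\frac t{\zeta_i^2}+\frac{t^2}{\zeta_i^3}+\frac{t^3}{\zeta_i^3(\zeta_i-t)}.$$
For $|t|\le1/4$ we have $|\zeta_i-t|\ge3R_i/4$. Since $\sum_iR_i^{-4}\le1$, it follows that
$$\big|T_j(y_j+t)-b_j+(1-2\nu_j)t-c_jt^2\big|\le2|t|^3.$$
At a zero, therefore, $(1-\eta)|t|\le|b_j|$, where $\eta=2\nu_j+|c_jt|+2t^2\le1/2$. This gives $|t|\le2|b_j|$, and hence $\eta\le2\nu_j+2|b_jc_j|+8b_j^2$. The first claim follows from $(1-\eta)^{-2}\le1+6\eta$ on $[0,1/2]$.

The fourth moment of a linear combination of independent fair signs is at most three times its squared variance. So $\mathbb Eb_j^4\le3\nu_j^2$ and $\mathbb Ec_j^4\le243\nu_j^2$. Hölder's inequality gives $\mathbb E|b_j^3c_j|\le9\nu_j^2$. The second claim follows, since $12+108+144=264$. ∎

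### A.6 Proof of Proposition 4

Let $\Lambda=2r_*+1$. Since $\varphi(3t)\le9\varphi(t)$, we have $\varphi(\Lambda)\le9\max(\varphi(r_*),1)$. Lemma 6 then gives $\mathbb P(\varphi(\Lambda)>x)\le Cx^{-4}$.

For integers $l\ge0$, put $\Lambda_l=\sup\{t:\varphi(t)\le2^l\}\in[1,\infty]$. Split according to the least $l$ with $\Lambda\le\Lambda_l$. The Cauchy–Schwarz inequality and Lemma 7 give
$$\mathbb E|\mathcal D(\Lambda)|\le C+\sum_{l\ge1}C\,2^l\;\mathbb P\big(\varphi(\Lambda)>2^{l-1}\big)^{1/2}\le C.$$

Let $\mathcal B_0$ consist of $264$ columns with the largest values of $\nu_j$, and let $\bar\nu\le1/264$ be the smallest of these values. Define
$$\mathcal B=\mathcal B_0\cup\{j\text{ pivotal}\}\cup\{j:r_j>r_*\}\cup\mathcal D(\Lambda)\cup\{j:|c_j|>1\}.$$
The last set has expected size at most $9\sum_j\nu_j=9$. Together with Lemma 6 and (6), this gives $\mathbb E|\mathcal B|\le C$.

Let $j\notin\mathcal B$. The run with $j_0=j$ ends at the reference center, and $|\theta_j-y_j|\le r_*$ by (5). Since $j\notin\mathcal D(\Lambda)$, the function $T_j$ changes sign between $y_j-1/4$ and $y_j+1/4$. The zero nearest to $\theta_j$ is therefore within $2r_*+1/4\le\Lambda$ of $y_j$. Using $j\notin\mathcal D(\Lambda)$ again, it is within $1/4$ of $y_j$. Lemma 8 applies, and
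$$\mathbb E\sum_{j\notin\mathcal B}(\hat y_j-y_j)^2\le\sum_{j\notin\mathcal B_0}\big(\nu_j+264\nu_j^2\big)\le(1-264\bar\nu)+264\bar\nu=1.$$
In the original units the right side is $\tau^2$. This proves Proposition 4 and Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Partition $[0,1]^D$ into cubes of side $h$, where $1/h$ is an integer. Apply the rule of Theorem 1 to the labelled examples in the cube that contains the new input.

Conditioning on $X\in Q$ preserves Assumption A. If a cube $Q$ has probability $p_Q>0$, the number $N_Q$ of labelled examples in it satisfies
$$\mathbb E\frac1{N_Q+1}\le\frac1{(N+1)p_Q}.$$
Apply Theorem 1 conditionally on the cube and on $N_Q$; its conclusion is trivial when $N_Q=0$. For all weights $\bar\alpha$ that sum to one and are constant on each cube, we obtain
$$\mathcal L_{Ch^{-D}/(N+1)}(\hat Y)\le\mathcal L(\bar\alpha).\tag{12}$$

Let $\alpha=\operatorname{Softmax}(-\lambda)$ have $(\beta,H)$-Hölder logits. On each cube, let $\bar\alpha$ equal the value of $\alpha$ at the center. Then
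$$e^{-2Hh^\beta}\le\bar\alpha_i(x)/\alpha_i(x)\le e^{2Hh^\beta}.$$

**(a)** It follows that $\mathcal L(\bar\alpha)\le e^{4Hh^\beta}\mathcal L(\alpha)$. By (1) and (12), the claim holds at the trimming level $Ch^{-D}/(N+1)+4Hh^\beta$. Take $1/h=\lceil N^{1/(\beta+D)}\rceil$.

**(b)** Take $\lambda_i=\log\sigma_i^2$, so that $\sigma_i^2=v/\alpha_i$. Since $\alpha$ and $\bar\alpha$ both sum to one,
$$\sum_i\bar\alpha_i^2\sigma_i^2=v\Big(1+\sum_i\alpha_i\big(\bar\alpha_i/\alpha_i-1\big)^2\Big)\le v\Big(1+\big(e^{2Hh^\beta}-1\big)^2\Big).$$
By (1) and (12), the claim holds at the trimming level $Ch^{-D}/(N+1)+(e^{2Hh^\beta}-1)^2$. Take $1/h=\lceil N^{1/(2\beta+D)}\rceil$. ∎

## Appendix C. Proof of Theorem 3

In each part we draw the distribution at random. A lower bound on an averaged probability or expectation then holds for at least one fixed distribution. We also use that $\mathbb P(|\hat Y-Y|\ge t)\ge q$ implies $\mathcal L_\varepsilon(\hat Y)\ge(q-\varepsilon)t^2$.

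### C.1 The trimming level: part (a)

Let $X\in\{0,1\}$ with $\mathbb P(X=1)=1/(N+1)$, and let $Y$ be independent and uniform on $[-100,100]$. Draw $I$ uniformly from $\{1,2\}$. Model $I$ has variance $\eta^2<1$ everywhere. The other model has variance $\eta^2$ at $x=0$ and variance $1$ at $x=1$. Then $\mathcal L^*\le\eta^2$.

With probability at least $1/(e(N+1))$, the new input is $1$ and all labelled inputs are $0$. Condition on this event, under which the labelled data are independent of $I$. Put $V=M_1-M_2$. For either value of $I$, the law of $(M_1,V)$ is within total variation $\mathbb E|Z_1|/200\le0.005$ of $\mathrm{Unif}[-100,100]\otimes\mathcal N(0,1+\eta^2)$. So every guess of $I$ is wrong with probability at least $0.495$.

Guess the model whose prediction is closer to $\hat Y$. If this guess is wrong, then $|\hat Y-Y|\ge|V|/2-|Z_I|$. We have $\mathbb P(|V|<0.1)\le0.08$, and $\mathbb P(|Z_I|>0.01)\le0.01$ for small $\eta$. Hence, unconditionally,
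$$\mathbb P(|\hat Y-Y|\ge0.04)\ge\frac{0.4}{e(N+1)}>\frac1{7(N+1)}.$$
The trimmed loss at level $1/(8(N+1))$ thus stays bounded away from zero as $\eta\to0$. ∎

### C.2 Weight rules: part (b)

Let $Y=1$, and let $X$ be uniform on $2N$ points. Draw $I$ uniformly from $\{1,\dots,n\}$ and put $\sigma_I\equiv\eta<1$. For $i\ne I$, draw all values $\sigma_i(x)$ independently and uniformly from $\{\eta,1\}$. Again $\mathcal L^*\le\eta^2$.

Reveal to the rule all variances at the labelled inputs. Then $I$ is uniform among the $K$ models that have variance $\eta^2$ at all these inputs. The variable $K-1$ stochastically dominates $\mathrm{Bin}(n-1,2^{-N})$, so $\mathbb E[1/K]\le2^N/n\le1/2$.

Let $i^*$ be the first index maximizing $|\hat\alpha_i|$. Given the labelled data, the new input is unseen with probability at least $1/2$. In that case $\sigma_{i^*}(X)=1$ with conditional probability at least $(1-1/K)/2$. So $\mathbb P(\sigma_{i^*}(X)=1)\ge1/8$.

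On this event, given $\hat\alpha$, $X$ and all variances, the error is Gaussian with mean $\mathbf 1^T\hat\alpha-1$ and variance at least $\hat\alpha_{i^*}^2$. If $|\hat\alpha_{i^*}|\ge1/(2n)$, its density is at most $n$. Otherwise its mean is below $-1/2$, and its law has density at most $1$ on $[-1/4,1/4]$. In both cases the absolute error exceeds $1/(20n)$ with probability at least $0.9$. Since $0.9/8>1/10$, the trimmed loss stays bounded away from zero as $\eta\to0$. ∎

### C.3 Unbiased errors: part (c)

Let $X$ be constant and put $b=(400nN)^{-1/4}$, so that $Nb^2\le1$. Draw $\omega$ uniformly from $\{\pm1\}^n$. In each example, draw a fair sign $S$ and independent standard normal variables $G_i$, and set
$$Y=-bS,\qquad M_i=bS\omega_i+G_i.$$
The models with $\omega_i=-1$ are unbiased with variance $1$. Those with $\omega_i=1$ have bias $2bS$. To each of the latter, independently and with probability $\eta$, add $-2bS/\eta$. Given $Y$, the errors are now independent and centered, with finite variance. As $\eta\to0$, this modification changes the law of the $N+1$ examples by a vanishing amount in total variation. We therefore analyze the unmodified law.

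Given the signs $S$ of all examples, the data of different models are independent after averaging over $\omega$. The posterior mean of $\omega_i$ given the labelled examples is
$$u_i=\tanh\Big(b\sum_{j=1}^NS^jM_i^j\Big),\qquad\mathbb Eu_i^2\le b^2(N+N^2b^2)\le2Nb^2.$$
Let $f$ be the density of $\frac12\mathcal N(b,1)+\frac12\mathcal N(-b,1)$. Given the labelled data and the new sign $S=\pm1$, the new prediction $M_i$ has density $f(x)(1\pm u_i\tanh bx)$. For the data of one model, the Hellinger affinity between the two values of $S$ is
$$\mathbb E\int f(x)\sqrt{1-u_i^2\tanh^2bx}\;dx\ge1-2Nb^2\cdot b^2(1+b^2)\ge1-4Nb^4.$$
For all models together it is at least $1-4nNb^4=0.99$. The total variation distance is thus at most $\sqrt{1-0.99^2}<0.15$. So the sign of $\hat Y$ differs from that of $Y$ with probability at least $0.42$, and in that case $|\hat Y-Y|\ge b$.

By Hoeffding's inequality, fewer than $n/4$ models have $\omega_i=-1$ with probability at most $e^{-n/8}<0.05$. Hence, for small $\eta$, some $\omega$ has both $\mathcal L^*\le4/n$ and $\mathbb P(|\hat Y-Y|\ge b)\ge0.35$. For this $\omega$,
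$$\mathcal L_{1/4}(\hat Y)\ge\frac{b^2}{10}=\frac1{200\sqrt{nN}}\ge\frac1{800}\sqrt{\frac nN}\;\mathcal L^*.\qquad∎$$

### C.4 The pointwise rate: part (d)

Partition $[0,1]^D$ into cubes of side $h$, with $1/h=\lceil N^{1/(2\beta+D)}\rceil$, and draw independent fair signs $\omega_Q$. For $x\in Q$, put
$$g(x)=\kappa\,\omega_Q\operatorname{dist}_\infty(x,\partial Q)^\beta,\qquad\sigma_1^{-2}=\tfrac12+g,\qquad\sigma_2^{-2}=\tfrac12-g.$$
For a small constant $\kappa>0$, we have $|g|\le1/4$ and the log-variances are $(\beta,H)$-Hölder. Also $v\equiv1$. Let $Y$ be uniform on $[-B,B]$ and independent of $(X,Z)$.

For the new example, put
$$\bar M=\tfrac12(M_1+M_2),\qquad V=M_1-M_2,\qquad G=\sigma_1^{-2}Z_1+\sigma_2^{-2}Z_2.$$
Then $Y=\bar M+g(X)V-G$, and $G$ is standard normal and independent of $(X,V)$. Given $X$, the variable $V$ is centered Gaussian with variance $(1/4-g^2)^{-1}\ge4$, which does not depend on $\omega$.

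Up to an error $O(1/B)$ in total variation, $\bar M$ is uniform on $[-B,B]$ and independent of $(X,Z)$, of $\omega$ and of the labelled data. We work under this approximating law. Then
$$\hat Y-Y=e+G,\qquad e=\hat Y-\bar M-g(X)V,$$
and $G$ is independent of $e$.

Flipping one sign $\omega_Q$ changes the law of the labelled data by a Kullback–Leibler divergence $O(\kappa^2Nh^{2\beta+D})$, which is at most $1/2$ for small $\kappa$. Condition on $X\in Q$, on $V$ and $\bar M$, and on the other signs. By Pinsker's inequality, the sign of $(\hat Y-\bar M)V$ differs from $\omega_Q$ with probability at least $1/4$. In that case $|e|\ge|g(X)V|$.

With probability at least $2^{-D-1}$, we have both $|V|\ge1$ and $|g(X)|\ge e_0:=\kappa(h/4)^\beta$. Hence $\mathbb P(|e|\ge e_0)\ge2^{-D-3}$.

The function $x\mapsto\mathbb E\min((G+x)^2,K)$ is nondecreasing in $|x|$. If $K$ is a large enough constant multiple of $\log N$, it is at least $1+x^2-1/N$ for $|x|\le1$. Return to the original law and take $B$ large. For some $\omega$,
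$$\mathcal L_\varepsilon(\hat Y)\ge\mathbb E\min\big((\hat Y-Y)^2,K\big)-K\varepsilon\ge1+2^{-D-3}e_0^2-\frac2N-K\varepsilon.$$
Since $e_0^2$ has order $N^{-2\beta/(2\beta+D)}$, the right side exceeds $1=\mathbb Ev(X)$ when $c$ is small and $N$ is large. ∎
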